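# The Capacity of Continuous Codes: Local Intrinsic Dimensional Entropy Obeys No Law but Subadditivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Motani proposed the expected local dimension of a distribution, or ID-Entropy, as a measure of information that survives arbitrary continuous distortion. We determine the information theory of this measure for compactly supported variables. Suppose that each of $n$ layers has a dimension budget, and that certain layers must be continuous functions of certain others. Cyclic requirements are allowed. We prove that the largest joint ID-Entropy is exactly the smallest total budget of a set of layers from which the requirements force all the others. The corresponding bound for Shannon entropy can be off by an arbitrarily large factor. We then find the whole entropy region: a set function is an ID-Entropy profile if and only if it is subadditive. The construction also applies to data on any given compact manifold, at the cost of one dimension per layer. There it is exact for feedforward systems and holds with vanishing error for all systems. Consequently, any submodular information measure that respects continuous processing and is bounded by dimension assigns at most 2 to such data. The proofs combine hereditarily indecomposable continua with a repair process that can be iterated forever without loss.

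## 1 Introduction and Motivation

This paper asks what information theory looks like when processing means applying an arbitrary continuous map. Differential entropy changes under such maps even when they are invertible. Ghosh and Motani (2023) therefore proposed measuring information by expected local topological dimension. They called this quantity ID-Entropy, argued that on manifold supports it shares the basic properties of Shannon entropy, and used it to formulate bottleneck principles for deep networks.

A continuous image of a manifold need not be a manifold. A theory that is closed under continuous processing must therefore treat general compact supports. Two questions then decide what kind of information measure dimension is. How much can a system of layers of limited dimension carry? Which inequalities does ID-Entropy obey? We answer both.

**Towards a Coding Theorem:** Consider five layers arranged in a ring. Each has size one and must be recoverable from its two neighbors. Three suitable layers determine the rest, so the ring holds at most 3 units. If size means Shannon entropy, submodularity lowers this bound to $5/2$. For general systems, further corrections come from infinitely many non-Shannon inequalities, and no formula for the optimum is known.

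If size means dimension, we show that no correction is ever needed. The ring holds exactly 3 dimensions, and every other system also attains its elementary bound.

**Why Continuous Codes Can Do More:** The fibers of two linear maps can cross. The constructions here use spaces of Bing (1951), in which any two intersecting continua are nested. On such a space, the connected sets of inputs that different layers confuse with a given input form a chain. This has two effects. A layer can be rebuilt as a function of other layers, within its budget, without losing the data. Also, every decoder can be approximated by a bounded sum of functions of single layers. The first effect gives an infinite sequence of repairs, and the second lets us pass to a limit in which all requirements hold at once.

## 2 Contributions

1. **An Exact Capacity Formula:** For every system of functional dependencies, the largest joint ID-Entropy equals the cost of the cheapest key (Theorem 1).
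2. **The Entropy Region:** For any number of variables, the ID-Entropy profiles are exactly the subadditive set functions (Theorem 2).
3. **Bottlenecks for Many Tasks:** The optimal bottleneck dimension, viewed as a function of the set of tasks, can be any monotone subadditive integer function and nothing else (Corollary 2.1).
4. **Data on a Given Manifold:** One extra dimension per layer suffices to encode any prescribed data space, exactly for feedforward systems and with vanishing error in general (Theorem 3).
5. **No Submodular Replacement:** ID-Entropy cannot be modified into a measure that is submodular on all continuous features and still reflects dimension (Corollary 3.1).

All theorems and corollaries are proved in the Appendix.

## 3 ID-Entropy: The Capacity of a System of Layers

### 3.1 Assumptions and Definitions

All random variables (RVs) are bounded random vectors, so their supports are compact. We write $\dim$ for covering dimension and $[n]=\{1,\dots,n\}$. For a tuple $T=(T_1,\dots,T_n)$ we put $T_S=(T_i)_{i\in S}$. For a subset $F$ of a product of $n$ spaces, $F_S$ is its projection to the factors in $S$. As in Ghosh and Motani (2023), $X\leadsto Y$ means that $Y=f(X)$ almost surely for some continuous $f$.

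**Definition 1 (ID-Entropy).** The local dimension $\dim_xF$ of a compact set $F$ at $x\in F$ is the least dimension of a closed neighborhood of $x$ in $F$. If $X$ has support $F$, then
$$\hbar(X)=\mathbb E\,[\dim_XF].$$

On locally Euclidean supports this is the ID-Entropy of Ghosh and Motani.

**Definition 2 (Dependency System).** A dependency system consists of budgets $k_1,\dots,k_n\ge0$ and a set of rules $S\to j$, where $\emptyset\ne S\subseteq[n]$ and $j\in[n]$. A tuple $T$ *obeys* the rules if $T_S\leadsto T_j$ for each rule. A compact set $F$ in a product of $n$ spaces obeys them if, for each rule, points of $F$ that agree on $S$ also agree on $j$.

By compactness and Tietze's theorem, a tuple obeys the rules exactly when its joint support does.

**Definition 3 (Cheapest Key).** The closure $\operatorname{cl}(B)$ is the smallest superset of $B$ that contains $j$ whenever it contains the left side of a rule $S\to j$. A *key* is a set $B$ with $\operatorname{cl}(B)=[n]$. We put
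$$\kappa=\min\Big\{\sum_{j\in B}k_j:\ B\text{ is a key}\Big\}.$$

### 3.2 The Capacity Formula

**Theorem 1 (Cheapest Key).** *For every dependency system,*
$$\max\big\{\hbar(T_1,\dots,T_n):\ T\text{ obeys the rules and }\hbar(T_j)\le k_j\text{ for all }j\big\}=\kappa .$$
*If the budgets are integers, there is a nonempty compact set $F\subset\prod_j\mathbb R^{2k_j+1}$ that obeys the rules, satisfies $\dim F_j\le k_j$ for all $j$, and has local dimension $\kappa$ at every point.*

**Remark 1.** One may regard $X=(T_1,\dots,T_n)$ as the data and $T_j$ as its layers. A requirement that $T_B$ reconstruct the data is the set of rules $B\to j$, $j\in[n]$. The theorem thus covers auto-encoders with many decoders, layers that must be computable along several routes, and storage systems with exact local repair. The upper bound is immediate, since a key determines the data. The content of the theorem is that this bound is always attained.

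**Remark 2.** Suppose that layer $j$ is limited by its width, so that it must take values in $\mathbb R^{d_j}$ with $d_j\ge1$. The largest dimension of the data then lies between the values of $\kappa$ for the budgets $\lfloor(d_j-1)/2\rfloor$ and for the budgets $d_j$. For wide layers these differ by a factor of at most $2+o(1)$, uniformly over all systems.

## 4 Perspectives on the Capacity Formula

### 4.1 ID-Entropy: The Complete List of Laws

**Definition 4 (Profile).** The profile of $(X_1,\dots,X_n)$ is the function $S\mapsto\hbar(X_S)$ on the nonempty subsets of $[n]$. A real function $h$ on these subsets is *subadditive* if $h(S\cup S')\le h(S)+h(S')$ for all $S,S'$. Taking $S=S'$ shows that such an $h$ is nonnegative.

**Theorem 2 (Entropy Region).** *A function $h$ is a profile if and only if it is subadditive. If $h$ is subadditive and integer-valued, the variables can be chosen so that the support of each $X_S$ has local dimension $h(S)$ at every point.*

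**Remark 3.** The region is a polyhedral cone for every $n$. The closure of the Shannon entropy region is not polyhedral once $n\ge4$ (Matúš 2007).

**Remark 4.** Space-filling curves already show that dimension need not be monotone. Theorem 2 shows that imposing monotonicity on the profile restores no other inequality. For example, take $h=1$ on the singletons and pairs in $\{1,2,3\}$, and $h(\{1,2,3\})=2$. This gives a two-dimensional compact subset of a product of three one-dimensional spaces, all of whose projections to pairs are one-dimensional. The mutual ID-information $\hbar(X)+\hbar(Y)-\hbar(X,Y)$ is then 0 between $X_1$ and $(X_2,X_3)$, but 1 between $X_1$ and $X_2$. Discarding a variable has increased it.

### 4.2 ID-Entropy: Bottlenecks for Many Tasks

The next definition is a worst-case form of the classifier bottleneck of Ghosh and Motani.

**Definition 5 (Bottleneck Function).** Let $X\leadsto Y_i$ for $i\in[n]$. For nonempty $S\subseteq[n]$, let $\beta(S)$ be the least dimension of the support of an RV $T$ with $X\leadsto T\leadsto Y_S$.

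**Corollary 2.1.** *The bottleneck functions are exactly the integer-valued functions that are monotone and subadditive.*

### 4.3 ID-Entropy: Data on a Given Manifold

In Theorem 1 the data space is designed together with the code. We now fix it in advance.

**Definition 6 (Feedforward System).** A system is *feedforward* if for every rule $S\to j$, either $S\subseteq[j-1]$ or $S$ is a key. A layer may be subject to several rules.

**Theorem 3 (Given Data).** *Consider a system with integer budgets, and let $M\subset\mathbb R^D$ be a nonempty compact set with $\dim M\le\kappa$. Put $V=\prod_j\mathbb R^{2k_j+3}$.*

*(a) If the system is feedforward, there is a continuous injection $T:M\to V$ whose image obeys the rules and satisfies $\dim T_j(M)\le k_j+1$ for all $j$.*

*(b) For an arbitrary system, there is a compact $F\subset V$ that obeys the rules and satisfies $\dim F_j\le k_j+1$ for all $j$, together with continuous maps $\pi:V\to\mathbb R^D$ and $\sigma_t:M\to V$, such that uniformly in $x\in M$,*
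$$\operatorname{dist}(\sigma_t(x),F)\to0\quad\text{and}\quad\pi(\sigma_t(x))\to x\qquad(t\to\infty).$$

**Remark 5.** In (b), neither the decoder $\pi$ nor the maps that realize the rules on $F$ depend on $t$. Only the encoder changes as the error decreases. In (a), the bounds $k_j+1$ cannot all be replaced by $k_j$, since the 2-sphere does not embed in a product of two one-dimensional spaces (Borsuk 1975).

A *feature* of $M$ is a continuous map from $M$ to a Euclidean space.

**Corollary 3.1 (No Submodular Replacement).** *Let $M\subset\mathbb R^D$ be nonempty and compact. Let $H$ be a real function on the features of $M$ that vanishes on constants and satisfies*
$$H(f\circ T)\le H(T),\qquad H(T,T')+H(T,T'')\ge H(T)+H(T,T',T'')$$
*for all features $T,T',T''$ and all continuous $f$. Then*
$$H(\mathrm{id}_M)\le\sup\{H(T):\dim T(M)\le2\}.$$
*In particular, $H(\mathrm{id}_M)\le2$ if $H(T)\le\dim T(M)$ for all $T$. If $H(T)$ is only bounded by the number of coordinates of $T$, then $H(\mathrm{id}_M)\le5$.*

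**Remark 6.** The constants do not depend on $M$, which may be a cube of any dimension. The function $H$ may depend on the feature as a map, and not only on its law. Neither continuity nor additivity of $H$ is assumed.

## 5 Related Work

For metric notions of dimension, the known results point the opposite way. Shen (2022) showed that the linear inequalities for Shannon entropy correspond exactly to certain statements about Hausdorff and packing dimensions of projections. Fraser (2026) studies Brascamp–Lieb inequalities for fractal dimensions. Schulte and Rügamer (2026) use the Lipschitz monotonicity of pointwise dimension to examine dimension estimates in neural networks. These dimensions are not invariant under homeomorphisms, which was the reason Ghosh and Motani set fractal dimensions aside.

Dependency systems over finite alphabets appear as guessing games, storage codes and network codes (Riis 2007; Arbabjolfaei and Kim 2015). The bound $\kappa$ is of the same kind as the functional dependence bound of Thakor, Grant and Chan (2009). In that setting it is generally not attained. There are non-Shannon inequalities (Zhang and Yeung 1998), and solvability is undecidable (Li 2023). Our repeated rebuilding of layers is analogous to functional repair in distributed storage (Dimakis et al. 2010), where a node may be replaced by different content that is equally useful.

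The closest mathematical work is that of Sternfeld (1993). He used the lattice of monotone decompositions of a hereditarily indecomposable continuum to build compact sets of large dimension whose planar coordinate projections have no stable values. Ancel and Dobrowolski (1997) streamlined that construction. Levin and Sternfeld (1998) carried it to general spaces through maps with hereditarily indecomposable fibers. We take both the lattice and this transfer from that line of work, and Corollary 3.1 is close in spirit to those examples. Lemma 2 is a relative version of Levin's (1998) argument on continua in the fibers of generic maps. Lemma 4 is a form of the additive representations studied by Levin and Sternfeld (1996). The limit in Lemma 5 is a metrizable substitute for an ultracoproduct (Bankston 1987).

Those examples control the stable values of projections, whereas our problem requires dimension bounds on all layers together with exact, possibly cyclic, dependencies. The new ingredients are the invariant (1), its preservation under repair (Lemma 3), and the conversion of endless repair into an exact solution (Lemma 5).

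## 6 Examples and Discussions

All budgets in this section equal 1.

**Recovery from Neighbors:** Take a directed graph in which every vertex has an in-neighbor, and require each layer to be a function of its in-neighbors. A set is a key exactly when it meets every directed cycle. Indeed, the vertices of a cycle that it misses are never derived, and a nonempty set of underived vertices contains a cycle. The capacity is therefore the size of a smallest feedback vertex set.

For the two-way ring of length five this is 3. For Shannon entropy, the keys $\{1,2,3,4\}$ and $\{2,3,5\}$ give
$$H(T)+H(T_2,T_3)\le H(T_1,T_2,T_3)+H(T_2,T_3,T_4)\le4,\qquad H(T)\le H(T_2,T_3)+1,$$
so $H(T)\le5/2$.

**Matroids:** Given a loopless matroid of rank function $r$, impose $C\setminus\{j\}\to j$ for every circuit $C$ and every $j\in C$. Then $\kappa=r([n])$. Consider an optimal tuple, and let $I$ be a basis of $S$. We have $\hbar(T_S)=\hbar(T_I)\le r(S)$. Extending $I$ to a basis of the matroid and using subadditivity gives the reverse inequality. Thus every such matroid is represented by one-dimensional variables with exact continuous dependencies. This includes the Vámos matroid, which has no representation by Shannon entropies of finite variables (Seymour 1992).

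**An Unbounded Gap:** Let $L\ge N\ge2$. Take a layer $P_z$ for each $z\in[L]$, followed by a layer $Y_I$ for each $I\subset[L]$ of size $N-1$. Require that $P_z\leadsto Y_I$ whenever $z\notin I$, and that the tuple $Y$ of all the $Y_I$ determine every $P_z$. This system is feedforward.

Any $N$ of the $P_z$ form a key. A key containing only $s<N$ of them must contain every $Y_I$ whose index set includes those $s$ indices. There are $\binom{L-s}{N-1-s}\ge N-s$ such sets, so $\kappa=N$.

Now let $H$ be Shannon entropy, or any function as in Corollary 3.1. Each $I$ omits $L-N+1$ indices. Shearer's inequality, which holds for all monotone submodular set functions vanishing on $\emptyset$, gives
$$(L-N+1)\,H(Y)\le\sum_zH\big((Y_I)_{I\not\ni z}\big)\le\sum_zH(P_z).\tag{$*$}$$
So the Shannon capacity is at most $L/(L-N+1)$, which tends to 1 as $L\to\infty$. The dimensional capacity is $N$.

The maps in this example must be rough. If $P_z\in\mathbb R^3$ and all the maps $P_z\leadsto Y_I$ were Lipschitz, Shearer's inequality for grid cubes would bound the box dimension of the support of $Y$ by $3L/(L-N+1)$. This is impossible for $N\ge4$ and large $L$.

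## 7 Reflections

ID-Entropy has an exact operational theory, but it is not a copy of Shannon's. Its capacity problems have a closed-form answer, and its only law is subadditivity. Shannon-type reasoning about the dimensions of hidden layers therefore needs regularity of the maps or of the supports. Topological invariance alone does not supply it, and Corollary 3.1 shows that changing the measure does not help.

The results have two limits. First, the supports we construct are generally not manifolds, so we do not determine the laws of ID-Entropy when every joint support is locally Euclidean, as Ghosh and Motani assume. Second, for a prescribed data space and cyclic rules we obtain vanishing error. Whether zero error is possible in that case remains open.

# Appendix

## A Preliminaries

A *compactum* is a compact metrizable space, and a *continuum* is a nonempty connected compactum. We set $\dim\emptyset=-1$. We use the following classical facts about separable metrizable spaces (Hurewicz and Wallman 1941; Engelking 1978).

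- **D1.** Dimension is monotone under inclusion, and $\dim(A\times B)\le\dim A+\dim B$ for nonempty $A,B$.
- **D2.** A space that is a countable union of closed sets of dimension at most $e$ has dimension at most $e$.
- **D3.** A space has dimension at most $e+1$ if and only if it has a countable base whose members have boundaries of dimension at most $e$.
- **D4.** A subset of dimension at most $e$ lies in a $G_\delta$ subset of dimension at most $e$.
- **D5.** If a compactum has a continuous map to $\mathbb R^k$ with totally disconnected fibers, its dimension is at most $k$.
- **D6.** A compactum has dimension at most $k$ if and only if every continuous map from it to $\mathbb R^{k+1}$ is a uniform limit of continuous maps that omit 0. Equivalently, it has finite open covers of arbitrarily small mesh in which no point lies in more than $k+1$ sets.
- **D7.** A compactum of dimension at most $k$ embeds in $\mathbb R^{2k+1}$.

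A continuum is *hereditarily indecomposable* if any two of its subcontinua that meet are nested. We use two existence theorems.

- **B1** (Bing 1951). There are hereditarily indecomposable continua of every dimension $N\ge1$.
- **B2** (Levin 1996; Krasinkiewicz 1996). Every compactum has a continuous real function $b$ such that each continuum contained in a fiber of $b$ is hereditarily indecomposable.

**Lemma 1.**

*(i) ID-Entropy is invariant under homeomorphisms of the support, and every profile is subadditive.*

*(ii) Every convex combination of finitely many profiles is a profile. If the given tuples obey a set of rules, the new tuple can be chosen to obey them too.*

*(iii) A compactum of finite dimension $N\ge0$ has a nonempty compact subset whose local dimension is $N$ everywhere.*

*(iv) Every point of a rational polyhedral cone is a convex combination of integer points of the cone.*

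*Proof.* (i) Local dimension is a topological invariant. It is upper semicontinuous, hence measurable. If $F$ is the joint support, then $F_S$ is the support of $X_S$, and $F_{S\cup S'}$ embeds in $F_S\times F_{S'}$. Apply D1 to closed neighborhoods and take expectations.

(ii) Pad the tuples with zeros so that they lie in the same spaces. Choose one at random with the given weights, and append its index to every variable. Each support is then a disjoint union of the original supports, and each variable reveals the index.

(iii) Let $F'=\{x\in F:\dim_xF=N\}$, which is closed. The set $F\setminus F'$ is a countable union of compact sets of dimension less than $N$. By D2, every $N$-dimensional closed subset of $F$ meets $F'$ in an $N$-dimensional set. Apply this to $F$ and to closed neighborhoods of points of $F'$.

(iv) Write the point as a nonnegative combination of integer generators. Multiply the generators by an integer large enough that the coefficients sum to at most 1, and give the remaining weight to 0. ∎

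## B Proof of Theorem 1

In Sections B.1–B.4, fix a system with integer budgets, a nonempty compact metric space $\Omega$ with $\dim\Omega\le\kappa$, and a function $b:\Omega\to\mathbb R$ as in B2. If $\Omega$ is a hereditarily indecomposable continuum, $b$ may be constant. Put $\delta=0$ if $b$ is constant, and $\delta=1$ otherwise.

### B.1 Ideals of Continua

Let $\mathcal C$ be the set of continua in $\Omega$ on which $b$ is constant. It is compact in the Hausdorff metric. Two members of $\mathcal C$ that meet are nested, because their union is a continuum in a fiber of $b$.

An *ideal* is a closed subset $\mathcal K\subseteq\mathcal C$ that contains all singletons and all subcontinua of its members. It represents the continua that a layer collapses to points. The *trivial* ideal consists of the singletons. Finite unions and intersections of ideals are ideals.

The members of $\mathcal K$ containing a point $x$ form a chain. The closure of their union is a Hausdorff limit of members, so there is a largest one, which we call $\mathcal K[x]$. These sets partition $\Omega$. The associated equivalence relation is closed, since $\mathcal K$ is compact. Hence the quotient $\Omega/\mathcal K$ is a compactum.

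Let $A(\mathcal K)$ be the Banach algebra of continuous real functions on $\Omega$ that are constant on each member of $\mathcal K$. We identify it with $C(\Omega/\mathcal K)$. A larger ideal has a smaller algebra.

Let $E(\mathcal K)=\{x:\mathcal K[x]\ne\{x\}\}$. This set is $\sigma$-compact, since the union of the members of diameter at least $1/r$ is compact for each $r$.

By nesting, $(\mathcal K\cap\mathcal L)[x]$ is the smaller of $\mathcal K[x]$ and $\mathcal L[x]$, and $(\mathcal K\cup\mathcal L)[x]$ is the larger. Therefore
$$E(\mathcal K\cap\mathcal L)=E(\mathcal K)\cap E(\mathcal L),\qquad E(\mathcal K\cup\mathcal L)=E(\mathcal K)\cup E(\mathcal L).$$

For a continuous $w:\Omega\to\mathbb R^k$, let $\mathcal K(w)$ be the ideal of members of $\mathcal C$ on which $w$ is constant. Its classes are the components of the fibers of $(b,w)$. The map induced by $(b,w)$ on the quotient thus has totally disconnected fibers, and D5 gives
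$$\dim\big(\Omega/\mathcal K(w)\big)\le k+\delta .$$

### B.2 Repair Without Loss

**Lemma 2.** *Let $\mathcal L$ be an ideal, let $W\subseteq\Omega$ be $\sigma$-compact, and let $e\ge0$ be an integer. Suppose that $\dim W\le e+1$ and $\dim(W\cap E(\mathcal L))\le e$. Then $\dim(W\cap E(\mathcal K(w)))\le e$ for all $w$ in a residual subset of $A(\mathcal L)$.*

*Proof.* Take a countable base of $W$ as in D3. By D2, the union of $W\cap E(\mathcal L)$ with the boundaries of the basic sets has dimension at most $e$. By D4, this union lies in a $G_\delta$ subset $G$ of $W$ with $\dim G\le e$.

The set $W\setminus G$ is $\sigma$-compact and misses $E(\mathcal L)$. Its dimension is at most 0, since the basic sets have clopen traces on it. It suffices to show that a generic $w$ satisfies $E(\mathcal K(w))\cap(W\setminus G)=\emptyset$. So fix a compact $C\subseteq W\setminus G$ and an integer $r\ge1$. We show that
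$$\mathcal U=\{w\in A(\mathcal L):\text{ no member of }\mathcal K(w)\text{ of diameter}\ge1/r\text{ meets }C\}$$
is open and dense. Its complement is closed by compactness of $\mathcal C$.

For density, take $w\in A(\mathcal L)$ and $\eta>0$, and let $q:\Omega\to\Omega/\mathcal L$ be the quotient map. The fibers of $q$ over $q(C)$ are singletons, so $q(C)$ is homeomorphic to $C$. Since $q$ is closed, each point of $q(C)$ has a neighborhood whose preimage has diameter less than $1/r$.

Split $q(C)$ into finitely many small disjoint compact pieces and enlarge them slightly. This gives open sets $O_1,\dots,O_m$ covering $q(C)$, with disjoint closures, such that $\operatorname{diam}q^{-1}(O_i)<1/r$ and $w$ oscillates by less than $\eta$ on $\overline{O_i}$. Choose a continuous $\theta:\Omega/\mathcal L\to[0,1]$ that equals 1 on $q(C)$ and 0 outside $\bigcup_iO_i$. Put $w'=w+2\eta\theta$.

Let $K$ be a continuum of diameter at least $1/r$ that meets $C$. Then $q(K)$ contains a point of $q(C)\cap O_i$ for some $i$. It is not contained in $O_i$, so it also contains a point of $\partial O_i$. The values of $\theta$ at these two points are 1 and 0, so the values of $w'$ differ by more than $\eta$. Thus $w'\in\mathcal U$ and $\|w'-w\|\le2\eta$. ∎

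For $Z\subseteq[n]$, let
$$\kappa(Z)=\min\Big\{\sum_{j\in B}k_j:\ Z\cup B\text{ is a key}\Big\}.$$
We have $\kappa(\emptyset)=\kappa$ and $\kappa(Z\setminus\{j\})\le\kappa(Z)+k_j$. Also, $\kappa(Z')\le\kappa(Z)$ whenever $Z\subseteq\operatorname{cl}(Z')$.

Given ideals $\mathcal K_1,\dots,\mathcal K_n$ and nonempty $Z$, put $\mathcal K_Z=\bigcap_{i\in Z}\mathcal K_i$ and $E_Z=E(\mathcal K_Z)=\bigcap_{i\in Z}E(\mathcal K_i)$. Put $E_\emptyset=\Omega$. Call the family *admissible* if
$$\dim E_Z\le\kappa(Z)\qquad\text{for all }Z\subseteq[n].\tag{1}$$
The family of trivial ideals is admissible because $\dim\Omega\le\kappa$. In any admissible family, $\mathcal K_B$ is trivial for each key $B$. Indeed, $\dim E_B\le0$, so $E_B$ contains no continuum with more than one point.

**Lemma 3 (Repair).** *Let $(\mathcal K_i)$ be admissible and let $j\in[n]$. There is a continuous $w:\Omega\to\mathbb R^{k_j}$ such that*
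$$\mathcal K(w)\supseteq\mathcal L:=\mathcal K_j\cup\bigcup_{S\to j}\mathcal K_S ,$$
*and such that replacing $\mathcal K_j$ by $\mathcal K(w)$ leaves the family admissible.*

*Proof.* Only sets $Z$ containing $j$ are affected. For such a set, write $Z^-=Z\setminus\{j\}$. Then
$$E_{Z^-}\cap E(\mathcal L)=E_Z\cup\bigcup_{S\to j}E_{Z^-\cup S}.$$
The closure of each $Z^-\cup S$ contains $Z$. All the sets displayed are $\sigma$-compact, so (1) and D2 give
$$\dim\big(E_{Z^-}\cap E(\mathcal L)\big)\le\kappa(Z).\tag{2}$$

We choose $w_1,\dots,w_{k_j}\in A(\mathcal L)$ in turn so that, for all $Z\ni j$,
$$W_{Z,l}:=E_{Z^-}\cap\bigcap_{a\le l}E(\mathcal K(w_a))\quad\text{has dimension at most}\quad\kappa(Z)+k_j-l .$$
For $l=0$ this follows from (1). For $1\le l\le k_j$, apply Lemma 2 to $W_{Z,l-1}$ with $e=\kappa(Z)+k_j-l$. Its second hypothesis follows from (2), since $e\ge\kappa(Z)$. There are finitely many $Z$, so by Baire's theorem one function $w_l$ serves them all.

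Let $w=(w_1,\dots,w_{k_j})$. Then $\mathcal K(w)\supseteq\mathcal L$, and the new $E_Z$ lies in $W_{Z,k_j}$, which has dimension at most $\kappa(Z)$. ∎

A *sweep* applies Lemma 3 for $j=1,\dots,n$ in this order. Start from the trivial ideals, and let $(\mathcal K_j^s)$ be the family after $s$ sweeps. Ideals only grow during this process. Hence for all $s\ge1$:

- **S1.** $\dim(\Omega/\mathcal K^s_j)\le k_j+\delta$.
- **S2.** $\mathcal K_j^s\subseteq\mathcal K_j^{s+1}$, and $\mathcal K^s_S\subseteq\mathcal K^{s+1}_j$ for every rule $S\to j$.
- **S3.** $\mathcal K_B^s$ is trivial for every key $B$.
- **S4.** $\mathcal K^s_S\subseteq\mathcal K^s_j$ for every rule $S\to j$ with $S\subseteq[j-1]$.

By S2, every rule holds with a delay of one sweep. It remains to remove the delay.

### B.3 Additive Decoders

**Lemma 4.** *Let $\mathcal L_1,\dots,\mathcal L_m$ be ideals, let $f\in A(\bigcap_i\mathcal L_i)$, and let $\eta>0$. There are $f_i\in A(\mathcal L_i)$ with $\|f_i\|\le\|f\|$ and $\|f-\sum_if_i\|\le\eta$.*

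*Proof.* By induction it suffices to treat $m=2$. Let $D_i$ be the union of the members of $\mathcal L_i$ on which $f$ oscillates by at least $\eta/2$. This is a compact set.

At every $x$, the function $f$ is constant on the smaller of $\mathcal L_1[x]$ and $\mathcal L_2[x]$. So if $x\in D_1$, then $\mathcal L_1[x]$ is strictly the larger, $x\notin D_2$, and
$$(\mathcal L_1\cup\mathcal L_2)[x]=\mathcal L_1[x]\subseteq D_1 .$$
The same holds with the indices exchanged. Thus $D_1$ and $D_2$ have disjoint compact images in $\Omega/(\mathcal L_1\cup\mathcal L_2)$. Choose $\theta\in A(\mathcal L_1\cup\mathcal L_2)$ with values in $[0,1]$, equal to 0 on $D_1$ and to 1 on $D_2$.

Put $g_1=\theta f$ and $g_2=(1-\theta)f$. Then $g_i$ oscillates by less than $\eta/2$ on each class of $\mathcal L_i$. By compactness, $\Omega/\mathcal L_i$ has a finite cover by nonempty open sets on whose preimages the same is true. Take a subordinate partition of unity, and weight each of its functions by a value of $g_i$ on the corresponding preimage. The weighted sum $f_i$ lies in $A(\mathcal L_i)$, and it satisfies $\|f_i\|\le\|f\|$ and $\|f_i-g_i\|\le\eta/2$. ∎

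### B.4 Passing to the Limit

**Lemma 5.** *Let $u:\Omega\to\mathbb R^D$ be continuous, and put $V=\prod_j\mathbb R^{2(k_j+\delta)+1}$. There is a nonempty compact $F\subset V$ that obeys the rules and has $\dim F_j\le k_j+\delta$ for all $j$, together with continuous maps $\pi:V\to\mathbb R^D$ and $\sigma_t:\Omega\to V$, such that $\operatorname{dist}(\sigma_t(\cdot),F)\to0$ and $\pi\circ\sigma_t\to u$ uniformly.*

*Proof.* We introduce countably many coordinates that certify the rules and the dimension bounds by closed conditions. We then realize more and more of these conditions on $\Omega$. Put $m_j=k_j+\delta+1$.

*Step 1: the coordinates.* We define symbols recursively. Each symbol $\alpha$ has a type in $[n]$, a generation $g(\alpha)\ge0$ and a bound $c(\alpha)\ge0$.

- Generation 0 consists of symbols $\upsilon_{l,j}$ for $l\in[D]$ and $j\in[n]$. The symbol $\upsilon_{l,j}$ has type $j$ and bound $\|u_l\|$.
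- For each symbol $\alpha$ of type $j$ and generation $g$, each rule $R=(S\to j)$ and each $i\in S$, there is a symbol $\alpha_{R,i}$ of type $i$, generation $g+1$ and bound $c(\alpha)$.
- Let $p$ be an $m_j$-tuple of rational polynomials in the symbols of type $j$ and generation at most $g$, and let $r\ge1$ be an integer. For each such $(j,g,p,r)$ there is an $m_j$-tuple $\nu$ of new symbols of type $j$ and generation $g+1$. Their bound is $2+\sup|p|$, where the supremum is over values of the symbols within their bounds.

There are countably many symbols. Let $Q_j$ be the product of the intervals $[-c(\alpha),c(\alpha)]$ over the symbols of type $j$. Then $Q=\prod_jQ_j$ is a compactum, and we regard the symbols as its coordinate functions.

*Step 2: approximate realizations.* For each $t\ge1$ we define a continuous map $\Phi_t:\Omega\to Q$. Its coordinates of generation at least $t$ are zero. A coordinate of type $j$ and generation $g<t$ will lie in $A(\mathcal K_j^{t-g})$. We proceed by induction on the generation.

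By S3, the ideal $\mathcal K^t_{[n]}$ is trivial. Lemma 4 therefore provides coordinates of generation 0 with
$$\Big\|u_l-\sum_j\upsilon_{l,j}\circ\Phi_t\Big\|\le1/t .\tag{3}$$

Suppose that generations up to $g$ are defined and that $g+1<t$. Let $\alpha$ have type $j$ and generation $g$, and let $R=(S\to j)$ be a rule. By S2,
$$\alpha\circ\Phi_t\in A(\mathcal K_j^{t-g})\subseteq A(\mathcal K_S^{t-g-1}).$$
Lemma 4 provides coordinates $\alpha_{R,i}\circ\Phi_t\in A(\mathcal K_i^{t-g-1})$, within their bounds, such that
$$\Big|\alpha-\sum_{i\in S}\alpha_{R,i}\Big|\le1/t\quad\text{on }\Phi_t(\Omega).\tag{4}$$

Next consider the tuple $\nu$ attached to $(j,g,p,r)$. By S2, the map $p\circ\Phi_t$ factors through $\Omega/\mathcal K_j^{t-g-1}$. By S1 and D6, it is within $1/r$ of a continuous map $v$ on this quotient that omits 0. Put $\nu\circ\Phi_t=v\cdot\max\{1,1/(r|v|)\}$. Then
$$|\nu-p|\le2/r\quad\text{and}\quad|\nu|\ge1/r\quad\text{on }\Phi_t(\Omega).\tag{5}$$
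In particular, these coordinates respect their bounds. This completes the definition of $\Phi_t$.

*Step 3: the limit.* Pass to a subsequence along which $\Phi_t(\Omega)$ converges in the Hausdorff metric to a nonempty compact set $G\subseteq Q$. Each instance of (4) or (5) involves finitely many coordinates and holds for all large $t$. Hence on $G$ we have (5), as well as the exact identities
$$\alpha=\sum_{i\in S}\alpha_{R,i}.$$
For each rule $S\to j$, these identities express every coordinate of type $j$ through coordinates with types in $S$. So $G$ obeys the rules.

By the Stone–Weierstrass theorem, the tuples $p$ are dense in $C(G_j,\mathbb R^{m_j})$. By (5), each of them is a uniform limit of continuous maps on $G_j$ that omit 0. So D6 gives $\dim G_j\le k_j+\delta$.

Define $\pi_0:Q\to\mathbb R^D$ by $\pi_0=(\sum_j\upsilon_{l,j})_{l\in[D]}$. By (3), $\pi_0\circ\Phi_t\to u$ uniformly.

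*Step 4: Euclidean layers.* By D7 and Tietze's theorem, there are continuous maps $\iota_j:Q_j\to\mathbb R^{2(k_j+\delta)+1}$ that are injective on $G_j$. Put $\iota=\prod_j\iota_j$, $F=\iota(G)$ and $\sigma_t=\iota\circ\Phi_t$. Then $F$ obeys the rules, $F_j$ is homeomorphic to $G_j$, and $\sigma_t(\Omega)$ converges to $F$.

Extend $\pi_0\circ(\iota|_G)^{-1}$ to a continuous map $\pi$ on $V$. The continuous map $\pi\circ\iota-\pi_0$ vanishes on $G$, so its supremum norm on $\Phi_t(\Omega)$ tends to 0. Hence $\pi\circ\sigma_t\to u$ uniformly. ∎

### B.5 Completion of the Proof

*Upper bound.* Suppose that $T$ obeys the rules and that $B$ is a key. Projection to $B$ is injective on the joint support, so it is a homeomorphism onto the support of $T_B$. By Lemma 1(i),
$$\hbar(T)=\hbar(T_B)\le\sum_{j\in B}k_j .$$
In the same way, D1 gives $\dim F\le\kappa$ for every compact $F$ that obeys the rules and has $\dim F_j\le k_j$ for all $j$.

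*Integer budgets.* If $\kappa=0$, a single point suffices. Otherwise, let $\Omega$ be a hereditarily indecomposable continuum of dimension $\kappa$, given by B1, and let $b$ be constant. Then $\delta=0$. By D6, there are a continuous $u:\Omega\to\mathbb R^\kappa$ and a number $\rho>0$ such that every continuous map within $\rho$ of $u$ takes the value 0. Apply Lemma 5 to $u$.

Suppose that $\dim F<\kappa$. By D6, there is a continuous $v:F\to\mathbb R^\kappa$ with $v\ne0$ and $|v-\pi|<\rho/2$ everywhere on $F$. Extend $v$ continuously to $V$. Both properties persist on a neighborhood of $F$, and this neighborhood contains $\sigma_t(\Omega)$ for large $t$. For large $t$, the map $v\circ\sigma_t$ therefore omits 0 and lies within $\rho$ of $u$. This contradicts the choice of $u$, so $\dim F=\kappa$.

By Lemma 1(iii), we may shrink $F$ so that its local dimension is $\kappa$ everywhere. The rules and the bounds $\dim F_j\le k_j$ pass to compact subsets. Any probability measure with support $F$ now gives a tuple with $\hbar(T)=\kappa$ and $\hbar(T_j)\le k_j$.

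*Real budgets.* Let $B$ be a cheapest key for the budget vector $k$. The nonnegative budget vectors for which $B$ is cheapest form a rational polyhedral cone, and $\kappa$ is linear on this cone. By Lemma 1(iv), $k$ is a convex combination of integer points of the cone. Mix their optimal tuples using Lemma 1(ii). ∎

## C Proof of Theorem 2 and Corollary 2.1

**Proof of Theorem 2.** Necessity is Lemma 1(i). The subadditive functions form a rational polyhedral cone. By Lemma 1(ii) and (iv), it suffices to prove the statement for integer-valued $h$.

*Step 1: one set at a time.* Fix a nonempty $U\subseteq[n]$. Form a system with a layer $P_S$ of budget $h(S)$ for each nonempty $S\subseteq U$. The rules say that $P_S$ determines $P_{\{i\}}$ for each $i\in S$, and that these singleton layers together determine $P_S$.

The closure of a family of subsets consists of all nonempty subsets of its union. So the keys are the covers of $U$, and $\kappa=h(U)$ by subadditivity.

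Apply Theorem 1, and project the resulting compact set to the singleton layers. This projection is injective. Call its image $G^U$, with factors indexed by $U$. By the rules, $G^U_S$ is homeomorphic to the set of values of $P_S$. Thus
$$\dim G^U=h(U),\qquad\dim G^U_S\le h(S)\quad(\emptyset\ne S\subseteq U).\tag{6}$$

*Step 2: all sets together.* Let $\gamma$ be a continuous surjection from the Cantor set $C\subset\mathbb R$ onto $G^U$. Let $\widehat G^U$ consist of the points that equal $\gamma(c)$ on $U$ and equal $c$ in every factor outside $U$, as $c$ ranges over $C$. If $S\subseteq U$, then $\widehat G^U_S=G^U_S$. Otherwise $\widehat G^U_S$ is homeomorphic to $C$ and has dimension 0.

Pad with zeros so that all these sets lie in one space $(\mathbb R^d)^n$, and let $G^*=\bigcup_U\widehat G^U$. By (6) and D2, $\dim G^*_S=h(S)$ for every $S$.

*Step 3: constant local dimension.* A *copy* is the image of $G^*$ under a map $x\mapsto a+\lambda x$ with $\lambda>0$. By D2, the projection to $S$ of any nonempty finite union of copies has dimension $h(S)$.

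We construct finite unions of copies $F^1\subseteq F^2\subseteq\cdots$ and compact sets $N^1\supseteq N^2\supseteq\cdots$ with $F^t\subset\operatorname{int}N^t$. Start with $F^1=G^*$.

Given $F^t$, use D6 to cover each $F^t_S$ by finitely many open subsets of the ambient space, of diameter less than $1/t$, with no point in more than $h(S)+1$ of them. Such a cover is obtained by shrinking a relative cover to compact sets and enlarging these slightly. Choose the neighborhood $N^t$ so small that these covers also cover the sets $N^t_S$, and so that $N^t\subseteq N^{t-1}$ if $t>1$. Then obtain $F^{t+1}$ by adding finitely many copies of diameter less than $1/t$ inside $\operatorname{int}N^t$, so that every point of $F^t$ is within $1/t$ of one of them.

Let $F$ be the closure of $\bigcup_tF^t$. It lies in every $N^t$, so $\dim F_S\le h(S)$ by D6. Every neighborhood of a point of $F$ contains one of the copies used. Hence every neighborhood of a point of $F_S$ contains a set of dimension $h(S)$. Any probability measure with support $F$ has the required properties. ∎

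**Proof of Corollary 2.1.** A representation that serves a set of tasks also serves its subsets. Concatenating two representations serves the union of their tasks. With D1, this shows that $\beta$ is monotone and subadditive.

Conversely, let $h$ be integer-valued, monotone and subadditive. Extend each $G^U$ from (6) by constant values in the factors outside $U$. Let $X=(Y_1,\dots,Y_n)$ have the union of these sets as its support.

The projection of the piece $G^U$ to $S$ is a point if $S\cap U=\emptyset$. Otherwise its dimension is at most $h(S\cap U)\le h(S)$. Taking $T=Y_S$ gives $\beta(S)\le h(S)$.

Now suppose that $X\leadsto T\leadsto Y_S$. By continuity, these relations hold on the whole support. The map $Y_S$ is injective on the piece $G^S$, so $T$ is injective there too. The support of $T$ therefore contains a homeomorphic image of $G^S$, and $\beta(S)\ge h(S)$. ∎

## D Proof of Theorem 3 and Corollary 3.1

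**Proof of Theorem 3.** Take $\Omega=M$, and choose $b$ by B2. Then $\delta\le1$. Part (b) is Lemma 5 with $u$ the inclusion of $M$ in $\mathbb R^D$, after padding with zeros if necessary.

For (a), perform one sweep. Let $T_j$ be the quotient map $M\to M/\mathcal K_j^1$, followed by an embedding in $\mathbb R^{2k_j+3}$. By S1 and D7, this embedding exists and $\dim T_j(M)\le k_j+1$.

Suppose that $T_S(x)=T_S(y)$. By nesting,
$$y\in\bigcap_{i\in S}\mathcal K^1_i[x]=\mathcal K_S^1[x].$$
If $S$ is a key, then S3 gives $y=x$. This proves that $T$ is injective, and it proves every rule whose left side is a key. For any other rule $S\to j$ we have $S\subseteq[j-1]$, and S4 gives $T_j(x)=T_j(y)$. ∎

**Proof of Corollary 3.1.** Fix $N\ge\max\{2,\dim M\}$ and $L\ge N$. Apply Theorem 3(a) to the last system of Section 6, which is feedforward and has $\kappa=N$. We obtain features $P_z$ and $Y_I$ whose images have dimension at most 2.

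The layers $Y_I$ form a key, so the tuple $Y$ is injective on $M$. Hence $H(\mathrm{id}_M)\le H(Y)$. Inequality $(*)$ now gives
$$H(\mathrm{id}_M)\le\frac{L}{L-N+1}\,\sup\{H(T):\dim T(M)\le2\}.$$
Letting $L\to\infty$ proves the main claim and the bound 2.

Finally, by D7, every feature with $\dim T(M)\le2$ is a continuous function of a feature with five coordinates. This gives the bound 5. ∎
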